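# The Adaptive Stepsize Rule Can Drive the Incremental Gauss-Newton Algorithm to a Global Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract** The Extended Kalman Filter with adaptive stepsize rule (EKF-AS) of Moriyama, Yamashita and Fukushima is an incremental Gauss-Newton method whose cluster points are stationary under suitable assumptions. We show that this conclusion cannot be strengthened to exclude saddle points, or even maximizers. Fix the parameters of the method, with bounded regularization and with forgetting factors $\lambda^k$ such that $k(1-\lambda^k)$ converges. For every dimension $n\ge2$, every $q\in\{1,\dots,n\}$ and every bounded set of starting points, we construct a smooth nonzero-residual problem with two data blocks. On this problem EKF-AS, run with a valid Lipschitz constant, converges from all those points to a nondegenerate stationary point with exactly $q$ negative Hessian eigenvalues. For $q=n$ the limit is the unique global maximizer. The behavior persists under small $C^2$ perturbations of the data. In contrast, consider stepsizes $1\le\alpha^k=o(k)$ fixed in advance, with regularization bounded away from zero. For $C^2$ data they avoid all such points for almost every initial point and initial matrix.

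## 1 Introduction

Our subject is the least squares problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\qquad x\in\Re^n, \tag{1}$$

with twice continuously differentiable data blocks $g_i:\Re^n\to\Re^{r_i}$. We write $\nabla g_i$ for the $n\times r_i$ transposed Jacobian, so that $\nabla f_i=\nabla g_i\,g_i$. A stationary point $x^*$ is *nondegenerate of index $q$* if $\nabla^2f(x^*)$ is nonsingular and has exactly $q$ negative eigenvalues.

The Extended Kalman Filter (EKF) visits the blocks cyclically and scales each gradient by the inverse of an accumulated Gauss-Newton matrix. Bertsekas [2] gave conditions under which its cluster points are stationary. The matrix grows linearly with the cycle number $k$, so the steps have size $O(1/k)$. Moriyama, Yamashita and Fukushima [5] lengthened them by an adaptive stepsize $\alpha^k\ge1$ and proved that stationarity is retained. Gürbüzbalaban, Ozdaglar and Parrilo [3] extended this rule to an incremental Newton method and obtained linear convergence under a gradient growth condition.

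For nonconvex problems, these results leave open which stationary points can attract the iterates. Results for other methods suggest that points of positive index should almost never do so. This is known for:

- gradient descent with a small constant stepsize [4], or with suitable preassigned variable stepsizes [7, 8];
- random reshuffling [9];
- two adaptive schemes, namely AdaGrad [1] and a modified Armijo search [6].

The closest negative results known to us rely on long steps. Ziyin, Li, Simon and Ueda [13] showed that stochastic gradient descent with a large constant stepsize can converge to a maximizer at which all component gradients vanish. Muşat and Boumal [6, Remark 6] gave an example in which one gradient step maps an open set onto a saddle point. That failure disappears for almost every other stepsize.

We prove that the algorithm EKF-AS of [5] can converge robustly to a nondegenerate stationary point of any positive index, in any dimension $n\ge2$, with only two blocks (Theorem 1). The problem is built after the parameters and a bounded set of starting points have been given. The parameters need only satisfy Assumption 1 below, which covers the choices of $\gamma,\eta,\lambda^k,\delta^k$ in the experiments of [5].

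In our examples all hypotheses of the convergence theorem of [5] hold, the effective stepsize $\alpha^k/k$ tends to zero, and backtracking eventually stops. Nevertheless, from some cycle on, the objective value increases at every cycle. The cause is the feedback from the iterates to the stepsize. Indeed, when the accumulated matrices grow linearly, stepsizes $1\le\alpha^k=o(k)$ fixed in advance avoid such points for almost all initial data (Theorem 2).

Section 2 recalls the algorithm and explains the mechanism. Section 3 builds a stable model recursion, and Section 4 realizes it by a least squares problem. Section 5 treats stepsizes fixed in advance.

As in [5], superscripts count cycles and subscripts count inner steps. Numerical superscripts larger than 1 are powers. Norms are Euclidean or spectral, $\mathcal B(x,r)$ is a closed ball, and

$$e=(1,0,\dots,0)^T,\qquad u=(0,1,\dots,1)^T/\sqrt{n-1}.$$

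## 2 Algorithm

We state the method of [5, Section 5] without its termination test. It uses parameters $\gamma,\eta$, an initial value $\alpha_*^0$, sequences $\{\lambda^k\},\{\delta^k\}$, and a common Lipschitz constant $L$ of the gradients $\nabla f_i$.

**EKF-AS**

**Step.0** Take $x_1^1\in\Re^n$. Put $H_0^1:=\delta^1I$ and $k:=1$.

**Step.1** Take the trial stepsize $\alpha:=\max(1,\gamma\alpha_*^{k-1})$.

**Step.2** For $i=1,\dots,m$, compute

$$H_i^k:=\lambda^kH_{i-1}^k+\nabla g_i(x_i^k)\nabla g_i(x_i^k)^T,\qquad x_{i+1}^k:=x_i^k-\alpha(H_i^k)^{-1}\nabla f_i(x_i^k). \tag{2}$$

**Step.3** Let $\Delta:=x_{m+1}^k-x_1^k$. Put $\alpha_*:=0$ if $\Delta=0$, and otherwise

$$\alpha_*:=\frac{1-\eta}{L}\,\frac{\Delta^TH_m^k\Delta}{\|\Delta\|\sum_{i=2}^m\|x_i^k-x_1^k\|+\frac m2\|\Delta\|^2}. \tag{3}$$

If $\alpha>\max(1,\alpha_*)$, reject the trial and repeat Step.2 with $\alpha:=\max(1,\gamma\alpha_*)$.

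**Step.4** Put $\alpha^k:=\alpha$, $\alpha_*^k:=\alpha_*$ and

$$x_1^{k+1}:=x_{m+1}^k,\qquad H_0^{k+1}:=H_m^k+\delta^{k+1}I. \tag{4}$$

Increase $k$ by one and return to Step.1.

Suppose that $1-\lambda^k=O(1/k)$ and that the iterates and $\{\delta^k\}$ are bounded. Suppose also that the sums of $m$ consecutive matrices $\nabla g_i\nabla g_i^T$ along the run, with the regularization added, are uniformly positive definite. Then $\nabla f(x_1^k)\to0$ by [5, Theorem 1].

The following informal picture motivates our construction. Let $x^*$ be a stationary point at which the individual gradients do not vanish, and let $H_i^k\approx kW$. The matrix changes within a cycle, so these gradients do not cancel exactly. They leave a drift of order $1/k^2$, and the magnified error $y^k=k(x_1^k-x^*)$ obeys

$$y^{k+1}\approx y^k+\tfrac1k\,(y^k-\alpha^kd^k),\qquad d^k=W^{-1}\nabla^2f(x^*)\,y^k+\text{drift terms}.$$

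For a constant stepsize, negative curvature makes this recursion unstable. Rule (3), however, makes $\alpha^{k+1}$ approximately proportional to $(d^k)^TWd^k/\|d^k\|$. In the linearized recursion, the scalar stepsize is then replaced by a nonsymmetric matrix $B$. We will choose the problem so that this matrix stabilizes the recursion. Then $\{y^k\}$ is bounded, and hence $x_1^k\to x^*$.

For even $q$ we use nearly constant stepsizes. For odd $q$ we need $\det B<0$, which we obtain by making the rule alternate between two stepsizes. An analogous parity obstruction, and its removal by oscillating feedback, are known in delayed feedback control [10, 12].

## 3 Assumptions and Lemmas

**Assumption 1** *We have $\gamma,\eta\in(0,1)$ and $\alpha_*^0\ge1$. The sequences $\{\lambda^k\}$ and $\{\delta^k\}$ are fixed in advance and satisfy*

$$0<\lambda^k\le1,\qquad k(1-\lambda^k)\to c_0<\infty,\qquad \delta^1>0,\qquad 0\le\delta^k\le\delta^U.$$

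For example, $\lambda^k\equiv1$ and $\lambda^k=\max(1-5/k,\,0.8)$ are allowed. In Sections 3 and 4 we suppose that Assumption 1 holds, and we fix $n\ge2$ and $1\le q\le n$.

Our model of the stepsize rule is

$$T(d)=\beta\,(e^Td)^2/\|d\|,\qquad d\ne0,$$

where $\beta>0$. We first find an attracting orbit of period one or two for the stepsize.

**Lemma 1** *There exist $\beta>0$, $t\in[1,\min(2,1/\gamma))$ and vectors $\bar w,b$, with $e^T\bar w=1$ and $e^Tb=0$, that have the following properties.*

*(I) The function $\tau(a)=T(\bar w+ab)$ satisfies $\tau(0)=\tau(1)=t$, $\tau(t)=1$ and $|\tau'(1)\tau'(t)|<1$. Hence, for $w$ near $\bar w$, the equations*

$$a_2=T(w+a_1b),\qquad a_1=T(w+a_2b) \tag{5}$$

*have a unique solution $(a_1(w),a_2(w))$ near $(1,t)$, and it depends smoothly on $w$.*

*(II) Let $F(w)=\frac12\sum_{j=1}^2a_j(w)\,(w+a_j(w)b)$, and let $B$ be the Jacobian of $F$ at $\bar w$. Then*

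$$(-1)^q\det B>0,\qquad e^TBu\ne0,\qquad Bz=\tfrac{1+t}2\,z\quad\text{whenever } e^Tz=u^Tz=0.$$

**Proof :** The statement about (5) follows from the properties of $\tau$ by the implicit function theorem. In both cases below, $\bar w$ and $b$ lie in the plane spanned by $e$ and $u$. At points of this plane, $\nabla T$ also lies in the plane. Therefore the derivatives of $a_1,a_2$ in directions orthogonal to it vanish, which gives the last assertion of (II).

*Case 1: $q$ is even.* Take $t=1$, $b=0$, $\bar w=e-u$ and $\beta=\sqrt2$. Then $\tau\equiv1$ and $F(w)=T(w)w$, so

$$B=I+\tfrac12(e-u)(3e+u)^T.$$

Thus $\det B=2$ and $e^TBu=1/2$.

*Case 2: $q$ is odd.* Take any $t\in(1,\min(2,1/\gamma))$ and put

$$\sigma=\sqrt{\frac{t+1}{3t-1}},\qquad \bar w=e-\sigma u,\qquad b=2\sigma u,\qquad \beta=t\sqrt{1+\sigma^2}.$$

Then $\tau(a)=\beta\,(1+\sigma^2(2a-1)^2)^{-1/2}$. Since $1+\sigma^2(2t-1)^2=t^2(1+\sigma^2)$, we have $\tau(0)=\tau(1)=t$ and $\tau(t)=1$. Moreover,

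$$\tau'(1)=-\frac{t+1}2,\qquad \tau'(t)=-\frac{(t+1)(2t-1)}{2t^3},$$

and hence

$$0<\tau'(1)\tau'(t)=1-\frac{(t-1)^2(2t+1)}{4t^3}<1.$$

Let a dot denote the derivative at $\bar w$ in the direction $b$. From (5), $\dot a_2=\tau'(1)(1+\dot a_1)$ and $\dot a_1=\tau'(t)(1+\dot a_2)$. The solution is

$$\dot a_1=\frac{(t+1)(2t-1)}{(t-1)(2t+1)},\qquad \dot a_2=-\frac{(t+1)(2t^2-1)}{(t-1)(2t+1)}.$$

Write $S=a_1+a_2$ and $Q=a_1^2+a_2^2$, so that $F=\frac12(Sw+Qb)$. At $\bar w$ we have $S=1+t$, $Q=1+t^2$ and

$$\dot S=-\frac{2t(t+1)}{2t+1},\qquad \dot Q=-\frac{2(t+1)(2t^2+2t-1)}{2t+1}.$$

The functions $T,a_1,a_2$ are locally homogeneous of degree one, so $F$ is locally homogeneous of degree two. Consequently,

$$B\bar w=S\bar w+Qb,\qquad Bb=\tfrac12\dot S\,\bar w+\tfrac12(S+\dot Q)\,b.$$

The plane is thus invariant under $B$, and the determinant of $B$ on it is

$$\tfrac12\big(S(S+\dot Q)-Q\dot S\big)=-\frac{(t+1)(2t^3+6t^2-3t-3)}{2(2t+1)}<0.$$

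Hence $\det B<0$. Finally, $2\sigma\,e^TBu=e^TBb=\dot S/2\ne0$. **QED**

Next we choose the model of the scaled Hessian. We use the pole assignment theorem together with the Hautus test [11], in the following form. Suppose that a real $n\times n$ matrix $X$ has no complex eigenvector $x$ with $e^Tx=0$. Then every real monic polynomial of degree $n$ is the characteristic polynomial of $X+pe^T$ for some $p\in\Re^n$.

**Lemma 2** *For every $\varepsilon_0>0$ there is a matrix $M$, whose off-diagonal entries vanish outside the first column, such that all eigenvalues of $BM$ equal $2$. Its diagonal entries $\mu_1,\dots,\mu_n$ are nonzero, exactly $q$ of them are negative, and $-\varepsilon_0<\mu_1<0$.*

**Proof :** Take distinct nonzero numbers $\mu_2,\dots,\mu_n$, exactly $q-1$ of them negative. Let $M_0=\operatorname{diag}(0,\mu_2,\dots,\mu_n)$.

Suppose that $x$ is a complex eigenvector of $BM_0$ with $e^Tx=0$, and put $z=M_0x$. Then $e^Tz=0$, and Lemma 1 (II) gives

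$$0=e^TBz=(e^TBu)(u^Tz).$$

Thus $u^Tz=0$ and $Bz=\frac{1+t}2z$, so $x$ is an eigenvector of $M_0$. It is therefore a multiple of the $j$th coordinate vector for some $j\ge2$. But then $u^Tz=u_j\mu_jx_j\ne0$, a contradiction.

Hence there is a vector $p$ such that $BM_0+pe^T$ has only the eigenvalue 2. Put $M=M_0+B^{-1}pe^T$. This matrix is lower triangular, so

$$\mu_1\mu_2\cdots\mu_n\det B=2^n.$$

The sign of $\det B$ forces $\mu_1<0$. If $|\mu_2\cdots\mu_n|$ was chosen large enough, then $|\mu_1|<\varepsilon_0$. **QED**

For instance, when $n=q=2$ we may take, with $\mu>0$ large,

$$B=\frac12\begin{pmatrix}5&1\\-3&1\end{pmatrix},\qquad M=\begin{pmatrix}-2/\mu&0\\ \mu+8+10/\mu&-\mu\end{pmatrix}.$$

Both eigenvalues of $M$ are negative, while both eigenvalues of $BM$ equal 2.

The freedom to make $\mu_1$ small will allow $L$ to be a true Lipschitz constant. Fix a $C^\infty$ function $\chi:\Re^n\to[0,1]$ that equals 1 on $\mathcal B(0,1)$ and vanishes outside $\mathcal B(0,2)$. By the product rule there is a constant $\Lambda$, depending only on $\chi$, such that

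$$\Big\|\nabla^2\Big[\chi(x/R)\big(1+p^Tx+\tfrac12x^TXx\big)\Big]\Big\|\le\Lambda\Big(\|X\|+\frac{\|p\|}R+\frac1{R^2}\Big) \tag{6}$$

for all $x,p\in\Re^n$, all symmetric $X$ and all $R\ge1$. We fix the matrix $M$ of Lemma 2 with

$$\varepsilon_0=\min\Big\{\frac14,\ \frac{\gamma(1-\eta)}{2\beta\Lambda}\Big\}.$$

We also fix $\rho\in(0,\frac12]$ with

$$\gamma(t+\rho)<1-\rho, \tag{7}$$

and define

$$\bar y=F(\bar w),\qquad d(y,a)=\bar w+M(y-\bar y)+ab.$$

The next lemma shows that the model recursion is stable under errors that need not tend to zero.

**Lemma 3** *There is an $\varepsilon\in(0,\rho/2]$ with the following property. Let $K\ge1/\varepsilon$, and let $\{(y^k,a^k)\}_{k\ge K}$ be a finite or infinite sequence with $\|y^K-\bar y\|\le\varepsilon$ and $|a^K|\le\varepsilon$. Suppose that consecutive terms satisfy*

$$\Big\|y^{k+1}-y^k-\frac{y^k-a^kd(y^k,a^k)}k\Big\|\le\frac\varepsilon k,\qquad \big|a^{k+1}-T(d(y^k,a^k))\big|\le\varepsilon. \tag{8}$$

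*Then $\|y^k-\bar y\|\le\rho$ and $1-\rho\le a^k\le t+\rho$ for all terms with $k>K$.*

**Proof :** Put $\xi^k=y^k-\bar y$, $w^k=\bar w+M\xi^k$ and $\zeta^k=a^k-a_2(w^k)$. All constants below are independent of $\varepsilon$, $K$ and $k$. Since $T(\bar w)=t=a_2(\bar w)$ and $1/K\le\varepsilon$, both $\xi^{K+1}$ and $\zeta^{K+1}$ are $O(\varepsilon)$.

Consider two steps from an index $k$ at which $\xi^k$ and $\zeta^k$ are small. During these steps $y$ changes by $O(1/k)=O(\varepsilon)$. In particular,

$$a^{k+1}=a_1(w^k)+O(|\zeta^k|+\varepsilon).$$

The map $a\mapsto T(w+T(w+ab)b)$ fixes $a_2(w)$. By Lemma 1 (I), its derivative has modulus at most some $\vartheta<1$ for $(w,a)$ near $(\bar w,t)$. Therefore

$$|\zeta^{k+2}|\le\vartheta|\zeta^k|+C_1\varepsilon. \tag{9}$$

Adding the two increments of $y$, we obtain

$$\xi^{k+2}=\xi^k+\frac2k\big(y^k-F(w^k)\big)+O\Big(\frac{|\zeta^k|+\varepsilon}k\Big),$$

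where $y^k-F(w^k)=(I-BM)\xi^k+O(\|\xi^k\|^2)$.

The matrix $2I-BM$ is nilpotent, so its operator norm is at most $1/2$ for some norm $\|\cdot\|_*$ on $\Re^n$. Then $\|I+\frac2k(I-BM)\|_*\le1-\frac1k$ for $k\ge2$. After enlarging $C_1$, we have

$$\|\xi^{k+2}\|_*\le\Big(1-\frac1k\Big)\|\xi^k\|_*+\frac{C_1}k\big(\|\xi^k\|_*^2+|\zeta^k|+\varepsilon\big). \tag{10}$$

Choose a constant $C_2\ge C_1/(1-\vartheta)$ such that $|\zeta^{K+1}|\le C_2\varepsilon$. Let $\varepsilon$ be small, and in particular let $C_1(2+C_2)\varepsilon\le\sqrt\varepsilon$. By induction, (9) and (10) give

$$\|\xi^k\|_*\le\sqrt\varepsilon,\qquad|\zeta^k|\le C_2\varepsilon,\qquad k=K+1,K+3,\dots$$

At these indices $a^k=t+O(\sqrt\varepsilon)$, and at the intermediate ones $a^k=1+O(\sqrt\varepsilon)$. At all of them $\xi^k=O(\sqrt\varepsilon)$. The assertion follows for sufficiently small $\varepsilon$. **QED**

We fix this $\varepsilon$ and put

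$$\bar\alpha=1/\varepsilon\ge4,\qquad \Omega=\{(y,a)\mid\|y-\bar y\|\le\rho,\ 0\le a\le3\}.$$

Note that $e^T\bar y=\frac{1+t}2\in[1,\frac32]$ and $e^TM=\mu_1e^T$. Hence

$$e^Ty\ge\tfrac12\quad\text{and}\quad e^Td(y,a)\ge\tfrac78\qquad\text{on }\Omega. \tag{11}$$

For the same reason, the vector $h=\bar w-M\bar y$ satisfies $1<e^Th<2$.

It remains to express the model through symmetric matrices. Let $W=\operatorname{diag}(\kappa,1,\dots,1)$ with $\kappa>0$. Suppose that the off-diagonal entries of $X$ vanish outside its first column. We denote by $X_\kappa$ the symmetric matrix with the same lower triangle as $X$, except that the $(1,1)$ entry is multiplied by $\kappa$. As $\kappa\to\infty$,

$$W^{-1}X_\kappa\to X,\qquad W^{-1/2}X_\kappa W^{-1/2}\to\operatorname{diag}(X_{11},\dots,X_{nn}),\qquad X_\kappa/\kappa\to X_{11}ee^T. \tag{12}$$

Define

$$A=M_\kappa,\qquad A_2=\big(-\tfrac12be^T\big)_\kappa,\qquad A_1=A-A_2,\qquad v=2We,\qquad L_0=\frac{\gamma(1-\eta)\kappa}{2\beta},$$

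$$G=\tfrac12\big(he^T+I-ee^T\big)_\kappa,\qquad G_1=(1+c_0)W-G,\qquad G_2=c_0W+G,$$

$$d_\kappa(y,a)=W^{-1}(Ay+2Ge-2aA_2e),\qquad T_\kappa(y,a)=\frac{\beta\,d_\kappa^TWd_\kappa}{\kappa\,\|d_\kappa\|}.$$

Up to scaling, $\pm v$, $A_i$ and $G_i$ will be the gradients, the Hessians and, approximately, the Gauss-Newton matrices of the two blocks at $x^*$.

**Lemma 4** *For all sufficiently large $\kappa$ the following hold.*

*(I) The matrix $A$ is nonsingular and has exactly $q$ negative eigenvalues. For $i=1,2$, the matrix $G_i$ is positive definite and $\Lambda\|A_i\|<L_0$.*

*(II) On $\Omega$ we have*

$$\|d_\kappa-d\|\le\varepsilon/6,\qquad|T_\kappa-T(d)|\le\varepsilon/2,\qquad e^Td_\kappa\ge\tfrac34,\qquad y^TAd_\kappa<0.$$

**Proof :** (I) The second limit in (12) gives the inertia of $A$. It also gives $W^{-1/2}GW^{-1/2}\to\frac12\operatorname{diag}(e^Th,1,\dots,1)$, so $G$ and $W-G$ are eventually positive definite. By the third limit, $\|A_2\|/L_0\to0$ and

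$$\frac{\|A_1\|}{L_0}\to\frac{2\beta|\mu_1|}{\gamma(1-\eta)}<\frac1\Lambda.$$

(II) By (12), $d_\kappa\to My+h+ab=d$ uniformly on the compact set $\Omega$. Since $W/\kappa\to ee^T$, we also have $T_\kappa\to T(d)$ uniformly. Finally, $y^TAd_\kappa/\kappa\to\mu_1(e^Ty)(e^Td)$ uniformly. Now apply (11) and $\mu_1<0$. **QED**

From now on $\kappa$ is fixed as in Lemma 4.

## 4 Convergence Analysis

We first show that EKF-AS follows the model once it is suitably placed. The parameter $N$ below is the scale of the objective function.

**Proposition 1** *There exist $\nu\in(0,\varepsilon]$ and $K_0\ge1/\varepsilon$ such that the following holds whenever $K\ge K_0$ and $N\ge\delta^U/\nu$. Let $m=2$, let $x^*$ be a stationary point of $f$, and put*

$$D=\mathcal B(x^*,\tfrac12),\qquad \hat f_i=\bar\alpha f_i/N,\qquad \Gamma_i=\nabla g_i\nabla g_i^T/N.$$

*Consider a run of EKF-AS with $L=NL_0/\bar\alpha$, and assume the following.*

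*(i) We have $\|\nabla\hat f_1(x^*)-v\|\le\nu$, and $\|\nabla^2\hat f_i-A_i\|\le\nu$ on $D$ for $i=1,2$.*

*(ii) The first trial stepsize of cycle $K$ is $1$, and*

$$\|K(x_1^K-x^*)-\bar y\|\le\nu,\qquad\|H_1^K/N-KW\|\le\nu K.$$

*(iii) We have $\|\Gamma_2-G_2\|\le\nu$ on $D$. Moreover, $\|\Gamma_1(x)-G_1\|\le\nu$ for all $x\in D$ with $e^Tx\le e^Tx_1^K-1/(2\bar\alpha K^2)$.*

*Then in every cycle $k\ge K$ the first trial is accepted and $f(x_1^{k+1})>f(x_1^k)$. The iterates of these cycles lie in $D$ and satisfy $x_i^k-x^*=O(1/k)$. Moreover, $1<\alpha^k\le3\bar\alpha$ for $k>K$.*

**Proof :** Let $y^k=k(x_1^k-x^*)$ and $P_i^k=H_i^k/N$, and let $\bar\alpha a^k$ be the first trial stepsize of cycle $k$. We prove by induction that the pairs up to index $k$ satisfy (8) and that

$$(y^k,a^k)\in\Omega,\qquad\|P_1^k-kW\|\le4\nu k. \tag{13}$$

For $k=K$ this follows from (ii), since $a^K=\varepsilon$.

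Consider the first trial of cycle $k$, and drop the superscript $k$. Below, $o(1)$ denotes a quantity that tends to zero as $\nu\to0$ and $K_0\to\infty$. The convergence is uniform in $k$, in $N$ and in all data satisfying the hypotheses.

*The displacement.* Put $v'=\nabla\hat f_1(x^*)=-\nabla\hat f_2(x^*)$. The update (2) reads $x_{i+1}=x_i-aP_i^{-1}\nabla\hat f_i(x_i)$. By (i) and (13),

$$\nabla\hat f_1(x_1)=v'+\frac{A_1y+o(1)}k,\qquad x_2-x_1=-\frac ak\big(2e+o(1)\big). \tag{14}$$

In particular $x_2\in D$, and

$$\nabla\hat f_2(x_2)=-v'+\frac{A_2(y-2ae)+o(1)}k.$$

By (iii) and Assumption 1,

$$P_2-P_1=\Gamma_2(x_2)-(1-\lambda^k)P_1=G_2-c_0W+o(1)=G+o(1).$$

It follows that

$$(P_1^{-1}-P_2^{-1})v'=P_2^{-1}(P_2-P_1)P_1^{-1}v'=\frac{2W^{-1}Ge+o(1)}{k^2}.$$

Adding the two inner steps now yields

$$\Delta=-\frac a{k^2}\big(d_\kappa(y,a)+o(1)\big). \tag{15}$$

*The stepsize.* Put $y^+=(k+1)(x_1+\Delta-x^*)$ and $a^+=\gamma\alpha_*/\bar\alpha$. We substitute (14) and (15) into (3), where the factor $a^2$ cancels. Since $\|d_\kappa\|\ge3/4$, this gives

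$$a^+=\frac{\gamma(1-\eta)}{L_0}\,\frac{d_\kappa^TWd_\kappa}{2\|d_\kappa\|}+o(1)=T_\kappa(y,a)+o(1).$$

By (15) we also have $y^+=y+(y-ad_\kappa+o(1))/k$.

In view of Lemma 4 (II), for small $\nu$ and large $K_0$ the pair $(y^+,a^+)$ extends the sequence in accordance with (8). Lemma 3 then shows that $\|y^+-\bar y\|\le\rho$, that $1-\rho\le a^+\le t+\rho$, and that $a\le t+\rho$.

By (7), $\gamma a<a^+$. This means $\bar\alpha a<\alpha_*$, so the trial is accepted. Since $\gamma\alpha_*=\bar\alpha a^+\ge2$, the next trial stepsize is $\bar\alpha a^+$. Hence $(y^{k+1},a^{k+1})=(y^+,a^+)\in\Omega$.

*The matrix.* By (15) and Lemma 4 (II), $e^T\Delta\le-a/(2k^2)$. The corresponding inequality holds in each of the cycles $K,\dots,k$, and $a^K=1/\bar\alpha$. Therefore the bound on $\Gamma_1$ in (iii) applies at $x_1^{k+1}$. We have

$$P_1^{k+1}-(k+1)W=\lambda^{k+1}\lambda^k(P_1^k-kW)+E,$$

where

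$$E=\Gamma_1(x_1^{k+1})+\lambda^{k+1}\Big(\Gamma_2(x_2^k)+\frac{\delta^{k+1}}NI\Big)-\big(1+k(1-\lambda^{k+1}\lambda^k)\big)W.$$

Replacing $\Gamma_i$ by $G_i$ and $\delta^{k+1}$ by 0 changes $E$ by at most $3\nu$. The resulting matrix tends to $G_1+G_2-(1+2c_0)W=0$ as $k\to\infty$. Having fixed $\nu$, we enlarge $K_0$ so that $\|E\|\le4\nu$. This proves (13) for $k+1$ and completes the induction.

*The objective value.* The mean value theorem, (i) and (15) give

$$\frac{\bar\alpha}N\big(f(x_1^{k+1})-f(x_1^k)\big)=-\frac a{k^3}\big(y^TAd_\kappa(y,a)+o(1)\big).$$

This is positive by Lemma 4 (II) and the compactness of $\Omega$. The bounds on $x_i^k-x^*$ follow from (13) and (14). **QED**

We take $\nu$ smaller than the least eigenvalue of $G_2$, as we may. The main theorem is obtained by leading the algorithm from its prescribed start into the situation of Proposition 1.

**Theorem 1** *Let Assumption 1 hold, let $n\ge2$ and $1\le q\le n$, and let $U\subset\Re^n$ be bounded. Then there exist $C^\infty$ functions $g_1,g_2:\Re^n\to\Re^{3n+1}$, a Lipschitz constant $L$ of $\nabla f_1$ and $\nabla f_2$ on $\Re^n$, an integer $K$, and a nondegenerate stationary point $x^*$ of index $q$, with the following properties.*

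*(a) For every $x_1^1\in U$, the run of EKF-AS with this $L$ satisfies the hypotheses of [5, Theorem 1], and $x_i^k\to x^*$ for $i=1,2$.*

*(b) The stepsizes are bounded. In every cycle $k>K$ there is no backtracking, $\alpha^k>1$, and $f(x_1^{k+1})>f(x_1^k)$.*

*(c) If $q=n$, then $x^*$ is the unique global maximizer of $f$.*

*(d) All of this remains true, with the same $L$ and $K$ and a nearby $x^*$, under sufficiently small $C^2$ perturbations of $g_1,g_2$ and symmetric perturbations of $H_0^1$. Perturbations of $g_i$ are measured by the supremum over $\Re^n$ of their derivatives of orders $0$, $1$ and $2$.*

**Proof :** The algorithm commutes with translations. We may therefore take $x^*=0$ and $U=\mathcal B(z_1,R_0)$, where $R_0\ge1$ is given and the center $z_1$ is at our disposal.

*Part 1: Function values.* Put

$$\varphi_i(x)=\chi(x/R)\big(1+(-1)^{i-1}v^Tx+\tfrac12x^TA_ix\big),\qquad i=1,2.$$

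By (6) and Lemma 4 (I), we can fix $R\ge1$ with $\sup\|\nabla^2\varphi_i\|<L_0$. Then fix $C_0>\max_i\sup|\varphi_i|$ so large that

$$\frac{\|\nabla\varphi_i\|^2}{2\bar\alpha(C_0+\varphi_i)}\le\frac\nu4\qquad\text{on }\Re^n. \tag{16}$$

*Part 2: Jacobians.* Fix $K\ge\max(K_0,2)$ such that $x^\circ=\bar y/K$ has norm at most $1/4$. Fix $r>0$ with

$$5r<1/(2\bar\alpha K^2),\qquad 2rK\le\nu. \tag{17}$$

Choose $C^\infty$ maps $\psi_1,\psi_2:\Re^n\to\Re^n$, vanishing outside $\mathcal B(0,2)$, such that $\psi_2(x)=G_2^{1/2}x$ on $\mathcal B(0,1)$ and

$$\psi_1(x)=\begin{cases}(KW)^{1/2}x&\text{on }\mathcal B(x^\circ,2r),\\ G_1^{1/2}x&\text{on }\mathcal B(0,1)\setminus\mathcal B(x^\circ,3r).\end{cases}$$

*Part 3: A route from $U$ to $x^\circ$.* Let $J=2(K-1)$ and $\alpha_0=\max(1,\gamma\alpha_*^0)$. Choose $z_1,\dots,z_J$ so that the balls $U_j=\mathcal B(z_j,R_0+1)$ are pairwise disjoint. Translate these points together so far from the origin that $\mathcal B(0,2R+1)$ meets neither the balls $U_j$ nor the set

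$$\{x+\alpha_0(x'-x)\mid x\in U_1,\ x'\in U_2\}. \tag{18}$$

Put $z_{J+1}=x^\circ$.

Let $\omega>0$. Suppose that $\nabla g_i\nabla g_i^T=\omega^2I$ in each of the first $J$ inner steps. Then the matrix used in the $j$th inner step is $\theta_jI$, where $\theta_j\ge\omega^2$ depends only on $\omega$, $\{\lambda^k\}$ and $\{\delta^k\}$. In particular, $\theta_1=\lambda^1\delta^1+\omega^2$. Fix $\omega$ so large that $R_0(1-\omega^2/\theta_1)<r$, and put

$$c_j=z_j+\frac{\theta_j}{\omega^2}(z_{j+1}-z_j),\qquad j=1,\dots,J.$$

Choose a compactly supported $C^\infty$ map $s:\Re^n\to\Re^n$ that vanishes on $\mathcal B(0,2R)$ and equals $\omega(x-c_j)$ on $U_j$. A distant quadratic region is also used to gather starting points in [6, Remark 6].

*Part 4: The data.* For large $N\ge\delta^U/\nu$, define

$$g_i=\Big(\sqrt{2N(C_0+\varphi_i)/\bar\alpha},\ \ \sqrt N\cos\psi_i,\ \ \sqrt N\sin\psi_i,\ \ s\Big),\qquad L=\frac{NL_0}{\bar\alpha},$$

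where cosine and sine act componentwise. Then

$$f_i=\text{constant}+\frac N{\bar\alpha}\varphi_i+\frac12\|s\|^2,\qquad \Gamma_i=\frac{\nabla\varphi_i\nabla\varphi_i^T}{2\bar\alpha(C_0+\varphi_i)}+\nabla\psi_i\nabla\psi_i^T+\frac{\nabla s\nabla s^T}N. \tag{19}$$

Nothing in Parts 1–3 depends on $N$. Hence $\sup\|\nabla^2f_i\|<L$ for large $N$.

*Part 5: The first $K-1$ cycles.* Outside $\mathcal B(0,2R)$, only the component $s$ of $g_i$ is nonconstant. With unit stepsizes, the $j$th inner step therefore acts on $U_j$ as

$$x\mapsto z_{j+1}+(1-\omega^2/\theta_j)(x-z_j).$$

By induction, the point produced by the $j$th step is at distance less than $r$ from $z_{j+1}$. In particular, $\|x_1^K-x^\circ\|<r$.

We check that EKF-AS does use unit stepsizes here. In the passes just described, the blocks are evaluated only outside $\mathcal B(0,2R)$. By (18), the same is true of the first trial of cycle 1, which has stepsize $\alpha_0$. In all these passes $\|H_2^k\|$ is thus bounded independently of $N$ and of $x_1^1\in U$. For $m=2$, formula (3) gives

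$$\alpha_*\le\|H_2^k\|/L,$$

and this bound is less than 1 for large $N$. Consequently, if $\alpha_0>1$, the first trial is rejected and replaced by 1. Cycles $1,\dots,K-1$ are accepted with stepsize 1, and the first trial stepsize of cycle $K$ is 1.

*Part 6: Verification.* Hypothesis (i) of Proposition 1 holds with zero error. By (16), (17) and (19), for large $N$,

$$\|Kx_1^K-\bar y\|<\frac\nu2,\qquad\|H_1^K/N-KW\|\le\frac\nu4+\frac{\|H_0^K\|}N<\nu.$$

This gives (ii). By (17), the half-space in (iii) has positive distance from $\mathcal B(x^\circ,3r)$. Hence (iii) holds with error at most $\nu/4$. Proposition 1 now gives (b) and the convergence in (a).

The iterates are bounded. The matrices $\nabla g_2(x_2^k)\nabla g_2(x_2^k)^T$ are uniformly positive definite, since they equal $\omega^2I$ for $k<K$ and dominate $N(G_2-\nu I)$ for $k\ge K$. Thus the hypotheses of [5, Theorem 1] hold, and (a) is proved.

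If $q=n$, then $A$ is negative definite. The function

$$\varphi_1+\varphi_2=\chi(x/R)\big(2+\tfrac12x^TAx\big)$$

then attains its maximum value 2 only at the origin. It vanishes wherever $s\ne0$. By (19), assertion (c) holds once $N>\bar\alpha\sup\|s\|^2$.

Finally, consider (d). The functions $g_i$ and their derivatives are bounded, so small $C^2$ perturbations of $g_i$ produce small $C^2$ perturbations of $f_i$. The bound $\sup\|\nabla^2f_i\|<L$ persists, as does a nearby nondegenerate stationary point of index $q$.

The finitely many passes of Part 5 depend continuously on the data and on $H_0^1$, uniformly for $x_1^1$ in the compact set $U$. The bounds $\|H_2^k\|/L<1$, the positive definiteness just noted, and the estimates in (i)–(iii) all have positive margins. Hence (a) and (b) persist.

For $q=n$, the function $f$ is strongly concave on $\mathcal B(0,1)$, and its supremum outside this ball is strictly below $f(0)$. Both facts survive small perturbations, so (c) persists as well. **QED**

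We add four remarks on the scope of Theorem 1.

1. *A safety factor in $L$ does not help.* The algorithm depends on $L$ and $\eta$ only through $(1-\eta)/L$, and $\eta$ is arbitrary in Theorem 1. Thus there are also examples in which $L$ overestimates the Lipschitz constant by at least any prescribed factor.

2. *The data may be polynomial.* Approximate $g_i$ in $C^2$ by polynomials on a large ball, and apply (d) after a cutoff. This gives polynomial examples of (a) and (b), with $L$ valid on a ball containing all iterates.

3. *Two blocks are needed for maximizers.* Let $m=1$, and let the hypotheses of [5, Theorem 1] hold with a global constant $L$. If $\alpha^k>1$, then (3) and the descent lemma give $f(x_1^{k+1})\le f(x_1^k)$. The same holds for $\alpha^k=1$ and large $k$, because the least eigenvalue of $H_1^k$ tends to infinity [5, Lemma 4]. A strict local maximizer can then be the limit only if it is reached in finitely many steps.

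4. *The route and the small ball serve only to start the process.* Suppose that $\lambda^k\equiv1$ and $\alpha_*^0=1$, and that the initial matrix $N(KW-G_1)$ is allowed. Then cycle $K$ may be taken as the first cycle, with $s=0$ and with $\psi_1=G_1^{1/2}x$ on the whole unit ball. Proposition 1 gives convergence from an open set of starting points.

## 5 Stepsizes Fixed in Advance

We now remove the feedback and run (2) and (4) with a given sequence $\alpha=\alpha^k$. The original EKF is the case $\alpha^k\equiv1$, with $\delta^k=0$ for $k>1$.

The proof follows the local-to-global scheme of [4], with the treatment of null sets in [6]. The local part needs a separate argument, because $H_i^k$ depends on the whole past of the run. The auxiliary symbols of Sections 3 and 4 are no longer in force.

**Theorem 2** *Let $m,n\ge1$, and let $g_1,\dots,g_m$ be of class $C^2$. Fix sequences such that*

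$$1\le\alpha^k=o(k),\qquad0<\lambda^k\le1,\qquad1-\lambda^k=O(1/k),\qquad0\le\delta^k\le\delta^U.$$

*Consider the pairs $(x_1^1,H_0^1)$, with $H_0^1$ symmetric positive definite, for which $\{x_1^k\}$ converges to a nondegenerate stationary point of positive index and*

$$\liminf_{k\to\infty}\lambda_{\min}(H_0^k)/k>0. \tag{20}$$

*These pairs form a set of Lebesgue measure zero. Condition (20) holds for every run if $\inf_k\delta^k>0$.*

**Proof :** The last statement follows by induction from

$$\lambda_{\min}(H_0^{k+1})\ge(1-O(1/k))\,\lambda_{\min}(H_0^k)+\delta^{k+1}.$$

Fix a nondegenerate stationary point $x^*$ of positive index and an integer $\mu\ge1$, and put $A=\nabla^2f(x^*)$. For $\rho\in(0,1]$ and an integer $K$, let $\mathcal Z$ be the closed set of states $(x_1^K,H_0^K)$ whose runs satisfy

$$\|x_i^k-x^*\|\le\rho,\qquad\mu^{-1}I\preceq H_i^k/k\preceq\mu I\qquad\text{for all }k\ge K\text{ and all }i.$$

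We first show that $\mathcal Z$ is null if $\rho$ is small and $K$ is large.

Take two runs from $\mathcal Z$, the second marked by primes. In cycle $k$, put

$$z_i=x_i-x_i',\qquad E_i=(H_i-H_i')/k,\qquad Q_i=kH_i^{-1},\qquad s=\alpha^k/k.$$

Write $z=z_1$, $E=E_0$ and $\theta=\|z\|+\|E\|$. From (2),

$$E_i=\lambda^kE_{i-1}+O(\|z_i\|/k),$$

$$z_{i+1}=z_i-sQ_i\big(\nabla f_i(x_i)-\nabla f_i(x_i')\big)+sQ_iE_iQ_i'\nabla f_i(x_i').$$

Since $s\ge1/k$, it follows that $z_i-z$ and $E_i-E$ are $O(s\theta)$. Moreover, $Q_i-Q_0$ and $Q_i'-Q_0'$ are $O(1/k)$, and $\sum_i\nabla f_i(x_i')=O(\rho)$.

Let $z^+$ and $E^+$ be the values of $z$ and $E$ in the next cycle. Summing over $i$, we obtain

$$z^+=z-sQ_0Az+o(1)\,s\theta,\qquad\|E^+\|\le\frac{k\|E\|+C(\|z\|+s\theta)}{k+1}. \tag{21}$$

Here $C>0$ is independent of $\rho$ and $K$, and $o(1)\to0$ as $\rho\to0$ and $K\to\infty$.

There is a constant $c>0$, depending only on $A$ and $\mu$, such that $z^TAQ_0Az\ge c\|z\|^2$. Define

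$$V=-z^TAz-\frac c{8C^2}\|E\|^2.$$

Suppose that $V>0$. Then $\theta=O(\|z\|)$, so $s\theta\le\|z\|$ for large $K$. By (21) and the convexity of the square,

$$\|E^+\|^2\le\|E\|^2+4C^2s\|z\|^2.$$

Hence, for small $\rho$ and large $K$,

$$V^+\ge V+\big(2c-\tfrac c2-o(1)\big)s\|z\|^2\ge\Big(1+\frac c{k\|A\|}\Big)V.$$

Thus $V>0$ in cycle $K$ would imply $V\to\infty$, which contradicts $\|z\|\le2\rho$.

In particular, two states in $\mathcal Z$ with the same matrix cannot differ by a vector $z$ with $z^TAz<0$. For each fixed matrix, every line parallel to a given direction of negative curvature therefore meets $\mathcal Z$ at most once. By Fubini's theorem, $\mathcal Z$ is null.

We now pull $\mathcal Z$ back to the first cycle. The maps

$$(x,H)\mapsto\big(x,\ \lambda^kH+\nabla g_i(x)\nabla g_i(x)^T\big),\qquad(x,H)\mapsto(x,\ H+\delta^kI)$$

are local $C^1$ diffeomorphisms. The map $(x,H)\mapsto(x-\alpha^kH^{-1}\nabla f_i(x),\,H)$ has Jacobian determinant

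$$\det\big(H-\alpha^k\nabla^2f_i(x)\big)\big/\det H.$$

For each $x$, this vanishes only on a null set of matrices $H$. So this map is a local $C^1$ diffeomorphism outside a closed null set. Under all three maps, preimages of null sets are null. Hence the initial pairs that reach $\mathcal Z$ at cycle $K$ form a null set.

Finally, consider a run of the kind described in the theorem. By (20) and $\alpha^k=o(k)$, its inner iterates have the same limit as $\{x_1^k\}$, and consequently $\|H_i^k\|=O(k)$. The run therefore reaches one of the sets $\mathcal Z$, for some $x^*$, $\mu$ and $K$, with $\rho$ chosen in terms of $x^*$ and $\mu$. Nondegenerate stationary points are isolated, so only countably many such sets are needed. **QED**

The two theorems can be applied to the same problem. Let $\inf_k\delta^k>0$, and let $U$ be a ball. By Theorem 1, EKF-AS converges to $x^*$ from an open set of pairs $(x_1^1,H_0^1)$. Now record the stepsizes of one such run and replay them as a fixed schedule. They are bounded, so by Theorem 2 the replayed method converges to $x^*$ only from a null set of pairs.

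## 6 Conclusion

Under Assumption 1 and in every dimension $n\ge2$, the stationarity theorem for EKF-AS cannot be improved to exclude nondegenerate stationary points of any index. Neither a random starting point nor a small perturbation of the data removes the difficulty, and the limit may be the global maximizer. Theorem 2 identifies the adaptivity of the stepsize as the cause.

Our examples have large residuals and ill-conditioned Gauss-Newton matrices, and we make no claim about how often the effect occurs in applications. We have not treated $n=1$, or forgetting factors for which $k(1-\lambda^k)$ has no limit. It would also be useful to find a modification of (3) that avoids saddle points while retaining the linear convergence established in [3].
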